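# A SHORT PROOF OF SELECTION CONSISTENCY FOR MARGINAL SLICED INVERSE REGRESSION

Claude

*Autonomous unpublished manuscript*

Yu, Dong and Shao [*Ann. Statist.* **44** (2016) 2594–2623] showed that marginal sliced inverse regression (SIR) with the Dantzig selector recovers the active predictors when the dimension grows exponentially in a power of the sample size. We give a short, self-contained proof of their theorem, with their estimator, conditions and constants. The argument uses one tail bound, obtained by averaging over signs, which covers all the sample moments and all the slices. The rest is deterministic. Because the square root of the marginal utility is a Euclidean norm, its error is controlled by the triangle inequality. The proof also gives smaller error probabilities and selection consistency under a weaker growth condition.

*MSC2020 subject classifications.* 62H12, 62J07.

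*Key words and phrases.* Dantzig selector, selection consistency, sliced inverse regression, sufficient dimension reduction.

**1. Introduction.** When a response $Y\in\mathbb R$ depends on a predictor $\mathbf x=(X_1,\ldots,X_p)^{\mathrm T}$ through only a few coordinates, model-free variable selection tries to find them without specifying the form of the dependence. Sliced inverse regression [Li (1991)] and the associated coordinate tests [Cook (2004)] are natural tools for this task. Early consistency results required $p$ to be fixed [Bondell and Li (2009)] or to grow more slowly than the sample size $n$ [Wu and Li (2011)]. Screening methods [Fan and Lv (2008)] allow much larger $p$, but guarantee only a superset of the active predictors.

Yu, Dong and Shao (2016), abbreviated YDS below, estimated the diagonal of the SIR kernel matrix by the Dantzig selector [Candes and Tao (2007)] and thresholded it. Their main result, Theorem 3.1, gives a uniform error bound and exact recovery in ultrahigh dimension. Later studies of sparse SIR, such as Tan et al. (2018), Lin, Zhao and Liu (2019) and Jin and Luo (2024), analyze other estimators; see Li, Wen and Yu (2020) for a survey. We know of no proof of the YDS theorem other than the original. That proof combines three different tail bounds with an eigenvalue decomposition of the kernel matrix. It then derives further probability bounds for reciprocals of slice proportions and squares of estimated coefficients.

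Two observations remove most of this work. First, the vector of slice indicators has $\ell_1$ norm one. A single tail bound for vectors with light-tailed $\ell_1$ norm therefore covers every sample moment, with no union bound over slices. Second, the square root of the utility is a Euclidean norm, so no squares need to be expanded. Between these two steps we use the standard feasibility argument for Dantzig-type estimators [Cai, Liu and Luo (2011), Chen, Xu and Wu (2016)], which we prove in full.

Section 2 bounds the population quantities, and Section 3 states the theorem. Section 4 compares the argument with earlier ones, and Section 5 discusses its scope. The complete proof consists of Proposition 2.1 and the Appendix.

**2. The population level marginal SIR utility.** Vector norms have their usual meaning. For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry and $\|\cdot\|_1$ is the largest absolute column sum. As in YDS, each $X_k$ has mean zero and variance one, and $\boldsymbol\Sigma=\operatorname{Var}(\mathbf x)$.

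The active set $\mathcal A$ is the smallest index set such that $Y$ is independent of $\mathbf x$ given $\mathbf x_{\mathcal A}$. Its cardinality is $a$. The central space $\mathcal S_{Y|\mathbf x}$ is the smallest subspace, under inclusion, such that $Y$ is independent of $\mathbf x$ given the projection of $\mathbf x$ onto it [Cook (1998)]. Its dimension is $d$. Both are assumed to exist, and $Y$ is not independent of $\mathbf x$, so $a,d\ge1$.

Partition the range of $Y$ into slices $J_1,\ldots,J_H$, and put

$$
p_\ell=\Pr(Y\in J_\ell),\qquad \mathbf u_\ell=E\{\mathbf xI(Y\in J_\ell)\},\qquad \boldsymbol\alpha_\ell=\boldsymbol\Sigma^{-1}\mathbf u_\ell .
$$

Let $p_{\min}=\min_\ell p_\ell>0$. The marginal SIR utility of $X_k$ is

$$
m_k=\sum_{\ell=1}^H\alpha_{\ell,k}^2/p_\ell ,
$$

where $\alpha_{\ell,k}$ is the $k$th coordinate of $\boldsymbol\alpha_\ell$. The coverage condition reads:

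(C1) The vectors $\boldsymbol\alpha_1,\ldots,\boldsymbol\alpha_H$ span $\mathcal S_{Y|\mathbf x}$.

**Proposition 2.1.** *Suppose that* (C1) *holds and that the eigenvalues of $\boldsymbol\Sigma$ are at least $\lambda_{\min}>0$. Then $m_k=0$ for $k\notin\mathcal A$, and for all $k$ and $\ell$,*

$$
m_k\le1/\lambda_{\min},\qquad \|\boldsymbol\alpha_\ell\|_1\le(a/\lambda_{\min})^{1/2}.
$$

PROOF. By minimality, $\mathcal S_{Y|\mathbf x}$ lies in the coordinate subspace indexed by $\mathcal A$. Hence every $\boldsymbol\alpha_\ell$ vanishes outside $\mathcal A$, which proves the first claim. For $\mathbf v\in\mathbb R^p$, put $Z=\mathbf v^{\mathrm T}\boldsymbol\Sigma^{-1}\mathbf x$. The Cauchy–Schwarz inequality on each slice gives

$$
\sum_{\ell}\frac{(\mathbf v^{\mathrm T}\boldsymbol\alpha_\ell)^2}{p_\ell}
=\sum_\ell\frac{[E\{ZI(Y\in J_\ell)\}]^2}{p_\ell}
\le E(Z^2)=\mathbf v^{\mathrm T}\boldsymbol\Sigma^{-1}\mathbf v\le\frac{\|\mathbf v\|_2^2}{\lambda_{\min}} .
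$$

Take $\mathbf v$ to be the $k$th unit vector to bound $m_k$. Take $\mathbf v=\operatorname{sgn}(\boldsymbol\alpha_\ell)$, which has at most $a$ nonzero entries, to bound $\|\boldsymbol\alpha_\ell\|_1$. □

**3. Selection consistency with the Dantzig selector.** Let $\hat{\boldsymbol\Sigma}$, $\hat{\mathbf u}_\ell$ and $\hat p_\ell$ be the averages of $\mathbf x\mathbf x^{\mathrm T}$, $\mathbf xI(Y\in J_\ell)$ and $I(Y\in J_\ell)$ over $n$ independent copies of $(Y,\mathbf x)$. Let $\hat{\boldsymbol\alpha}_\ell$ be any solution of

$$
\min_{\boldsymbol\vartheta\in\mathbb R^p}\|\boldsymbol\vartheta\|_1\quad\text{subject to}\quad\|\hat{\boldsymbol\Sigma}\boldsymbol\vartheta-\hat{\mathbf u}_\ell\|_\infty\le\varpi_n. \tag{3.1}
$$

The estimated utilities and the selected set are

$$
\hat m_k=\sum_{\ell=1}^H\hat\alpha_{\ell,k}^2/\hat p_\ell,\qquad \hat{\mathcal A}=\{k:\hat m_k\ge\gamma_n\}.
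$$

They may be defined arbitrarily if some slice contains no observation. The remaining conditions of YDS are as follows.

(C2) For some $0<\varsigma<1/4$ and $b<\infty$, we have $E\exp(tX_k^2)\le b$ for all $k$ and $|t|\le\varsigma$. The eigenvalues of $\boldsymbol\Sigma$ lie in a fixed interval $[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$.

(C3) $\|\boldsymbol\Sigma^{-1}\|_1\le f$.

(C4) $f^2a^2\log p=O(n^\xi)$ for some $0<\xi<1-2\phi$, with $\phi$ as in (C5).

(C5) $\min_{k\in\mathcal A}m_k>2cn^{-\phi}$ for some $c>0$ and $0\le\phi\le1/2$.

Writing $\phi\ge0$ loses nothing, because the $m_k$ are bounded by Proposition 2.1. The quantities $p\ge2$, $a$ and $f$ may vary with $n$. As in YDS, $H$, $p_{\min}$ and the other constants in the conditions are fixed. For a fixed $\tau>0$, we use their constants with their numbering:

$$
\begin{aligned}
\pi_4&=2+\tau+\varsigma^{-1}e^2b^2, &
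\pi_0&=2\varsigma^{-2}\pi_4^2d^{1/2}\lambda_{\min}^{-1/2}+\varsigma^{-1}\pi_4,\\
\pi_9&=8p_{\min}^{-1}\pi_0(d^{1/2}\lambda_{\min}^{-1/2}+\pi_0), &
\pi_1&=\pi_9faH+(4+2\tau)p_{\min}^{-2}d\lambda_{\min}^{-1}H .
\end{aligned}
$$

Condition (C1) gives $d\le H$, so $\pi_0$ and $\pi_9$ are bounded.

**Theorem 3.1.** *Take $\varpi_n=\pi_0a(\log p/n)^{1/2}$, and assume* (C1)–(C4)*. The following hold for all sufficiently large $n$.*

(a) *The utilities satisfy*

$$
\Pr\Big\{\max_{1\le k\le p}|\hat m_k-m_k|\ge\pi_1fa(\log p/n)^{1/2}\Big\}\le2p^{-\tau-2}+3p^{-\tau-1}+p^{-\tau}.
$$

*This remains true with the smaller constant $\pi_9$ in place of $\pi_1$.*

(b) *If* (C5) *also holds and $\gamma_n=cn^{-\phi}$, then*

$$
\Pr(\hat{\mathcal A}=\mathcal A)\ge1-(2p^{-\tau-2}+3p^{-\tau-1}+p^{-\tau}).
$$

Theorem 3.1 contains Theorem 3.1 of YDS, whose error probabilities are $4p^{-\tau-2}+8p^{-\tau-1}+24p^{-\tau}$ in part (a) and twice that in part (b). The restriction to large $n$ is implicit in their statement, since (C4) is an order condition. Their proof uses it just before their displays (A.3) and (A.36).

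**4. The proof and its connections with earlier arguments.** In this section, equation numbers prefixed by "YDS" refer to their appendix. The original proof occupies YDS (A.28)–(A.38). It also uses YDS (A.1)–(A.6), YDS (A.21) and a spectral bound, all taken from the proofs of their other two theorems.

Proposition 2.1 replaces the spectral argument. Its displayed inequality is the familiar fact that the between-slice covariance is dominated by $\boldsymbol\Sigma$. YDS use this fact to bound eigenvalues, whereas we apply it directly to two test vectors.

Step 1 of the Appendix replaces Bernstein's inequality and the two tail bounds that YDS obtain from Cai, Liu and Luo (2011). Applying the exponential Markov inequality with parameter of order $(\log p/n)^{1/2}$ follows the latter paper. That an average of exponentials over signs is a product of hyperbolic cosines is classical, and familiar from the proof of Khintchine's inequality. Here it handles both tails and all slices at once. It also justifies an error probability free of $H$, whereas the bounds displayed by YDS concern one slice at a time.

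Step 2 is not new. It is the argument behind Theorem 6 of Cai, Liu and Luo (2011), which YDS also adapt. The resulting bound $2f\varpi_n$ appears, for linear processes, in Theorem II.1 of Chen, Xu and Wu (2016). Substituting their argument into the original proof would shorten only this step.

Step 3 replaces the expansion YDS (A.35) and the probability bounds for reciprocals and squares. It also avoids the cross term $(\hat p_\ell^{-1}-p_\ell^{-1})(\hat\alpha_{\ell,k}^2-\alpha_{\ell,k}^2)$, which that expansion omits and which would need another estimate. Selecting variables from uniform bounds on Euclidean norms of coefficient groups is known from the group Lasso [Lounici et al. (2011)]. In our setting the groups carry the random weights $\hat p_\ell^{-1/2}$.

On the square root scale, the error is compared with $\gamma_n^{1/2}$ rather than $\gamma_n$. The same proof therefore gives more than the theorem asks for.

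**Proposition 4.1.** *Part* (b) *of Theorem 3.1 remains true if* (C4) *is weakened to $f^2a^2\log p=o(n^{1-\phi})$. With the tuning parameter*

$$
\varpi_n=\{1+(a/\lambda_{\min})^{1/2}\}\varsigma^{-1}(b+\tau+2)(\log p/n)^{1/2},
$$

*it suffices that $f^2a\log p=o(n^{1-\phi})$.*

PROOF. The proof of part (b) uses (C4) and the value of $\varpi_n$ only to obtain (A.1) below and $f^2\varpi_n^2=o(n^{-\phi})$. Both hold, for large $n$, in either case. □

**5. Discussions.** The argument does not use the upper eigenvalue bound in (C2), and it applies to every solution of (3.1). Its main estimate (A.5) is nonasymptotic, being valid whenever (A.1) holds. Step 3 needs only a coordinatewise error bound for the $\hat{\boldsymbol\alpha}_\ell$, so it applies to other estimators for which such a bound is available. Theorems 4.1 and 5.1 of YDS concern different procedures, based on precision matrix estimation and independence screening. They are neither used nor reproved here.

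## APPENDIX: PROOF OF THE THEOREM

PROOF OF THEOREM 3.1. Put

$$
r_n=(\log p/n)^{1/2},\qquad \delta_n=\varsigma^{-1}(b+\tau+2)r_n,\qquad \eta_n=4f\varpi_n/p_{\min}.
$$

Since $b,d\ge1$, we have $\delta_n\le\varsigma^{-1}\pi_4r_n$ and $\pi_0\ge(1+\lambda_{\min}^{-1/2})\varsigma^{-1}\pi_4$. By (C4), $\eta_n^2=O(n^{\xi-1})=o(n^{-\phi})$. Hence, for large $n$,

$$
\{1+(a/\lambda_{\min})^{1/2}\}\delta_n\le\varpi_n\qquad\text{and}\qquad\eta_n\le1. \tag{A.1}
$$

As $\boldsymbol\Sigma$ has unit diagonal, $f\ge(\boldsymbol\Sigma^{-1})_{11}\ge1$. Thus (A.1) gives $r_n\le\delta_n\le p_{\min}/4<1$.

*Step 1: One tail bound.* Let $\mathbf y=(I(Y\in J_1),\ldots,I(Y\in J_H))^{\mathrm T}$ and $X_0=1$. By Jensen's inequality $e^\varsigma\le E\exp(\varsigma X_1^2)\le b$, so the bound $E\exp(\varsigma X_k^2)\le b$ also holds for $k=0$. Let $\mathbf w$ be any of the $(p+1)(p+2)/2$ random vectors

$$
\varsigma X_jX_k\in\mathbb R\quad(1\le j\le k\le p),\qquad \varsigma X_k\mathbf y\in\mathbb R^H\quad(0\le k\le p).
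$$

Since $\|\mathbf y\|_1=1$, we have $\|\mathbf w\|_1=\varsigma|X_jX_k|\le\varsigma(X_j^2+X_k^2)/2$ for some $j,k\ge0$. Convexity gives $E\exp(\|\mathbf w\|_1)\le b$.

The exponential series shows that $e^{rs}\le1+rs+r^2e^{|s|}$ for $0\le r\le1$ and real $s$. For every vector $\boldsymbol\epsilon$ with entries $\pm1$, it follows that

$$
E\exp(r_n\boldsymbol\epsilon^{\mathrm T}\mathbf w)\le1+r_n\boldsymbol\epsilon^{\mathrm T}E\mathbf w+r_n^2b\le\exp(r_n\boldsymbol\epsilon^{\mathrm T}E\mathbf w+r_n^2b).
$$

Let $\mathbf z$ be the sample mean of $\mathbf w$ minus $E\mathbf w$. Independence gives $E\exp(nr_n\boldsymbol\epsilon^{\mathrm T}\mathbf z)\le\exp(nr_n^2b)=p^b$. Averaging over all $\boldsymbol\epsilon$, and using $\cosh s\ge\max(1,e^{|s|}/2)$, we obtain

$$
\tfrac12E\exp(nr_n\|\mathbf z\|_\infty)\le E\prod_\ell\cosh(nr_nz_\ell)\le p^b .
$$

Because $nr_n\varsigma\delta_n=(b+\tau+2)\log p$, Markov's inequality yields $\Pr(\|\mathbf z\|_\infty\ge\varsigma\delta_n)\le2p^{-\tau-2}$. Summing over the choices of $\mathbf w$ shows that

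$$
\|\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_\infty\le\delta_n,\qquad\max_\ell\|\hat{\mathbf u}_\ell-\mathbf u_\ell\|_\infty\le\delta_n,\qquad\max_\ell|\hat p_\ell-p_\ell|\le\delta_n \tag{A.2}
$$

all hold except with probability at most

$$
(p+1)(p+2)p^{-\tau-2}=2p^{-\tau-2}+3p^{-\tau-1}+p^{-\tau}.
$$

From now on we assume (A.2), and the argument is deterministic.

*Step 2: The Dantzig selector.* If $\|\boldsymbol\vartheta\|_1\le\|\boldsymbol\alpha_\ell\|_1$, then (A.2), Proposition 2.1 and (A.1) give

$$
\begin{aligned}
\|(\hat{\boldsymbol\Sigma}\boldsymbol\vartheta-\hat{\mathbf u}_\ell)-\boldsymbol\Sigma(\boldsymbol\vartheta-\boldsymbol\alpha_\ell)\|_\infty
&=\|(\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma)\boldsymbol\vartheta-(\hat{\mathbf u}_\ell-\mathbf u_\ell)\|_\infty\\
&\le(\|\boldsymbol\alpha_\ell\|_1+1)\delta_n\le\varpi_n .
\end{aligned}\tag{A.3}
$$

Taking $\boldsymbol\vartheta=\boldsymbol\alpha_\ell$ shows that $\boldsymbol\alpha_\ell$ is feasible in (3.1), so $\|\hat{\boldsymbol\alpha}_\ell\|_1\le\|\boldsymbol\alpha_\ell\|_1$. We may therefore take $\boldsymbol\vartheta=\hat{\boldsymbol\alpha}_\ell$ in (A.3). Together with the constraint in (3.1), this gives $\|\boldsymbol\Sigma(\hat{\boldsymbol\alpha}_\ell-\boldsymbol\alpha_\ell)\|_\infty\le2\varpi_n$. By (C3) and the symmetry of $\boldsymbol\Sigma^{-1}$,

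$$
\|\hat{\boldsymbol\alpha}_\ell-\boldsymbol\alpha_\ell\|_\infty\le2f\varpi_n. \tag{A.4}
$$

*Step 3: The triangle inequality.* The numbers $\hat m_k^{1/2}$ and $m_k^{1/2}$ are the Euclidean norms of two vectors in $\mathbb R^H$ whose $\ell$th coordinates differ by

$$
\frac{\hat\alpha_{\ell,k}}{\hat p_\ell^{1/2}}-\frac{\alpha_{\ell,k}}{p_\ell^{1/2}}
=\frac{\hat\alpha_{\ell,k}-\alpha_{\ell,k}}{\hat p_\ell^{1/2}}+\frac{\alpha_{\ell,k}}{p_\ell^{1/2}}\,(s_\ell^{-1/2}-1),\qquad s_\ell=\frac{\hat p_\ell}{p_\ell}.
$$

Here $|s_\ell-1|\le\delta_n/p_{\min}\le1/4$. Since also $H\le1/p_{\min}$,

$$
\sum_\ell\frac1{\hat p_\ell}\le\frac2{p_{\min}^2},\qquad |s_\ell^{-1/2}-1|=\frac{|s_\ell-1|}{s_\ell+s_\ell^{1/2}}\le\frac{\delta_n}{p_{\min}}.
$$

Proposition 2.1 and (A.1) give $m_k^{1/2}\delta_n\le\varpi_n\le f\varpi_n$. The triangle inequality and (A.4) now yield, for every $k$,

$$
|\hat m_k^{1/2}-m_k^{1/2}|\le\frac{2\sqrt2\,f\varpi_n+m_k^{1/2}\delta_n}{p_{\min}}<\eta_n. \tag{A.5}
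$$

For part (a), (A.5) and $\eta_n\le1$ give $\hat m_k^{1/2}+m_k^{1/2}\le2\lambda_{\min}^{-1/2}+1$. Multiplying this by (A.5),

$$
|\hat m_k-m_k|<8p_{\min}^{-1}\pi_0(\lambda_{\min}^{-1/2}+\tfrac12)far_n\le\pi_9far_n\le\pi_1far_n .
$$

For part (b), $\eta_n^2=o(\gamma_n)$, so $\eta_n\le(\sqrt2-1)\gamma_n^{1/2}$ for large $n$. If $k\notin\mathcal A$, then $m_k=0$, and (A.5) gives $\hat m_k^{1/2}<\eta_n<\gamma_n^{1/2}$. If $k\in\mathcal A$, then (C5) and (A.5) give $\hat m_k^{1/2}>(2\gamma_n)^{1/2}-\eta_n\ge\gamma_n^{1/2}$. Hence $\hat{\mathcal A}=\mathcal A$. □
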